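# The Minimax Cost of Decorrelation for High Dimensional Null Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for a block of $m$ coefficients in a Gaussian linear model, when the nuisance vector has $s$ nonzero entries and each column of the decorrelation matrix has $s'$. Ning and Liu justify their decorrelated score test in this setting when $s\vee s'$ is below $\sqrt n$. We determine how far any test can relax this condition while keeping the Euclidean separation rate of an oracle that knows the nuisance parameters. Up to logarithmic factors, the oracle rate is attainable for all block sizes if and only if $s(s\wedge s')\le n$. For a single coefficient, $(s\wedge s')^2\le n$ is known to suffice. We also find the minimax separation rate whenever $s'\sqrt m$ is below $n$, and show that a different obstruction appears beyond that point. Together these results give the sparsity threshold as a function of the block size when $s'\le\sqrt n$.

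## 1 Introduction

Suppose that we observe $n$ independent copies of $(Y,Z,X)$ from the linear model

$$Y=\theta^TZ+\gamma^TX+\epsilon,\tag{1.1}$$

where $\theta\in\mathbb R^m$ is of interest and $\gamma\in\mathbb R^p$ is a nuisance parameter. Let $W$ be the $p\times m$ coefficient matrix in the regression of $Z$ on $X$. Ning and Liu (2017, Section 6.1) test $H_0:\theta=0$ with the decorrelated score

$$\widehat S=-\frac1n\sum_{i=1}^n(Y_i-\widehat\gamma^TX_i)(Z_i-\widehat W^TX_i).\tag{1.2}$$

Their Corollary 6.8 calibrates $\|\widehat S\|_\infty$ by a multiplier bootstrap. It assumes that $\gamma$ is $s$-sparse, that the columns of $W$ are $s'$-sparse, and that $s\vee s'$ is below $\sqrt n$ by logarithmic factors. Our $m$ and $s$ are their $d_0$ and $s^*$, and we follow the numbering of the arXiv version.

A level guarantee alone has no necessary conditions, since a coin toss has the right level. We therefore ask for power as well. With $\gamma$ known, alternatives become detectable when $\|\theta\|^2$ is of order $\sqrt m/n$. We call this the oracle rate, and prove three results about the cost of not knowing $\gamma$ and $W$. Logarithms are omitted in this summary.

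First, when $s'\sqrt m\le n$, the squared minimax separation is

$$\frac{\sqrt m}{n}+\frac{1}{n^2}\min\big\{ms'^2,\ \sqrt m\,ss',\ s^2+s^{3/2}\sqrt m\big\}.\tag{1.3}$$

Second, for arbitrary $s'$, the largest loss relative to the oracle over all block sizes is $1+s(s\wedge s')/n$. For $s'\le s$, the product condition $ss'\le n$ is thus necessary as well as sufficient. Third, we show that (1.3) can fail once $s'\sqrt m$ exceeds $n$, and we find the threshold for $s$ there too.

### 1.1 Related Works

For $m=1$, Ren et al. (2015) and Cai and Guo (2017) showed that a square root sparsity condition is necessary. Javanmard and Montanari (2018) and Bradic, Fan and Zhu (2022) showed, under regularity conditions, that it is needed only for the smaller of $s$ and $s'$. Xie and Huang (2026) treat general scalar functionals. Product conditions are sufficient for cross-fitted estimators (Chernozhukov et al., 2018), and product rates are optimal in structure-agnostic models (Balakrishnan, Kennedy and Wasserman, 2023). By the results just cited, they are not necessary for one coefficient of a sparse Gaussian model.

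For blocks without nuisance parameters, the detection rate is due to Ingster, Tsybakov and Verzelen (2010). With a high dimensional nuisance, sufficient conditions were given by Mitra and Zhang (2016), Guo et al. (2021) and Chen, Li and Chen (2023). The closest work is Yang, Guo and Zhu (2022), who analyze a quadratic form in (1.2). On our parameter space their conditions require both $s^2$ and $s^2s'\sqrt m$ to be small relative to $n$. We know of no published lower bound in terms of $(s,s',m)$.

We borrow several ideas. Hiding weak confounders among many covariates is the device of Ren et al. and Cai and Guo. The second moment method for sign-randomized covariances follows Cai and Ma (2013). Our quadratic statistic is a split version of that of Zhong and Chen (2011). Lemma B.2 is modeled on inexact Richardson iteration (Cohen, Dahmen and DeVore, 2002). In Appendix B.3, Case 3 is related to double selection (Belloni, Chernozhukov and Hansen, 2014), and Case 4 uses a matrix form of the program of Javanmard and Montanari (2014).

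### 1.2 Organization of the Paper

Section 2 sets up the problem and shows what limits the score (1.2). Section 3 states the results, and Section 4 discusses their scope. Appendices A and B prove the lower and upper bounds, using standard facts collected in Appendix C.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The largest operator norm of a submatrix of $M$ with at most $k$ rows and $k$ columns is $\|M\|_{(k)}$. Bold letters denote data matrices with one row per observation. The density of $N(z,I)$ is $\phi_z$, and $\phi=\phi_0$.

Put $\ell=\log(np)$ and $L=s\ell$. Constants $c,C$ depend only on $K$ and $\alpha$ below, and $n$ is sufficiently large. We write $a\ll b$ if $a/b\le n^{-\kappa}$ for some fixed $\kappa>0$.

## 2 Testing a High Dimensional Null Hypothesis

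### 2.1 Modeling Framework

Fix $K\ge10^3$ and $\alpha\in(0,1)$.

**Assumption 2.1** (Parameter Space). In (1.1), $(Z,X)\sim N(0,\Sigma)$, and $\epsilon$ is an independent centered Gaussian variable. The eigenvalues of $\Sigma$ and the variance of $\epsilon$ lie in $[1/K,K]$. The vector $\gamma$ is $s$-sparse, and each column of $W=\Sigma_{XX}^{-1}\Sigma_{XZ}$ is $s'$-sparse. All these parameters are unknown.

**Assumption 2.2** (Scaling). We have $1\le s,s'\le p$ and $s\ell\vee\sqrt m\le c_0n$, where $c_0=c_0(K,\alpha)$ is sufficiently small.

Both assumptions are in force throughout. Under the null, this is a Gaussian submodel of the model in Ning and Liu's Corollary 6.8. The minimax separation $\rho_n$ is the infimum of all $\rho$ for which some test $\psi$ satisfies

$$\sup_{\theta=0}\mathbb P(\psi=1)+\sup_{\|\theta\|\ge\rho}\mathbb P(\psi=0)\le\alpha .$$

Both suprema run over the parameter space of Assumption 2.1.

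### 2.2 Challenges of Column-wise Decorrelation

The score (1.2) can miss the oracle rate even when $s\vee s'\ll\sqrt n$. Take $s=s'=n^{2/5}$ and $m=n^{3/5}$, with $p$ polynomial in $n$. Let $X$, $Z-W^TX$ and $\epsilon$ be standard Gaussian, and let $\theta=0$. Set $\gamma_k=W_{kj}=n^{-1/2}$ for $k\le s$ and all $j$, with the other entries zero. Then $\|W\|=1$.

Compare this null with the model in which $(Y,Z)$ has the same law but is independent of $X$. In that model $\|\theta\|^2=n^{-3/5}/4$, well above the oracle rate $n^{-7/10}$. With tuning parameters that are large multiples of $\sqrt{\ell/n}$, the Lasso and all the Dantzig selectors vanish with high probability in both models. The summands of (1.2) then depend only on $(Y,Z)$, so no test based on them separates the two. An optimal test has to pool information across the columns of $W$.

## 3 A Minimax Theory

### 3.1 Separation Rates

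Define

$$\Psi=\min\big\{ms'^2,\ \sqrt m\,ss',\ s^2+s^{3/2}\sqrt m,\ ns\big\}.$$

**Theorem 3.1.** If $p\ge n^4$, then $\rho_n^2\ge c\,(\sqrt m/n+\Psi/n^2)$.

*Proof.* See Appendix A.2. □

**Theorem 3.2.** For every $p$,

$$\rho_n^2\le C\frac{\sqrt m}n+\frac C{n^2}\min\big\{\ell ns,\ \ell^5(s^2+sm),\ \ell^5ms'^2,\ \ell^5\sqrt m\,ss'\big\}.\tag{3.1}$$

If also $\ell^4s'\sqrt m\le n$, then

$$\rho_n^2\le C\big(\sqrt m/n+\ell^5\Psi/n^2\big).\tag{3.2}$$

*Proof.* See Appendix B. □

In Theorem 3.3 and Corollary 3.6, each of $s,s',m,p$ is the integer part of a fixed power of $n$, and $p\ge n^4$.

**Theorem 3.3.** If $s'\le\sqrt n$, $s'\sqrt m\gg n$ and $\sqrt m\ll s\le n^{2/3}$, then $\rho_n^2\gg\sqrt m/n$.

*Proof.* See Appendix A.3. □

If $s\ll n^{2/3}$ in Theorem 3.3, then $\Psi/n^2\ll\sqrt m/n$. Hence the side condition for (3.2) cannot be relaxed by any power of $n$.

### 3.2 Sharp Sparsity Conditions

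**Corollary 3.4.** Let $p\ge n^4$. Taking the maximum over all $m$ allowed by Assumption 2.2,

$$c\Big(1+\frac{s(s\wedge s')}n\Big)\le\max_m\frac{\rho_n^2}{\sqrt m/n}\le C\Big(1+\ell^6\,\frac{s(s\wedge s')}n\Big).$$

*Proof.* For the lower bound, apply Theorem 3.1 with $m=1$ if $s'\ge s$, and with $\sqrt m=\lfloor s/s'\rfloor$ otherwise. In both cases $\Psi/\sqrt m\ge s(s\wedge s')/2$.

For $s'\le s$, the upper bound follows from the last term of (3.1). For $s'>s$, the first two terms bound the ratio by a constant times

$$1+\ell^5s^2/n+\min\{\ell s/\sqrt m,\ \ell^5s\sqrt m/n\}\le1+\ell^5s^2/n+\ell^3s/\sqrt n .$$

The last summand is at most $1+\ell^6s^2/n$. □

**Remark 3.5.** The product arises as follows. Each coordinate of the score can receive a bias $s'/n$ from a common set of $s$ weak confounders. These can stay hidden until the squared bias $ms'^2/n^2$ reaches $s^2/n^2$, that is, until $\sqrt m=s/s'$. At that point the squared bias is $ss'/n$ times the oracle rate.

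The next result keeps the condition $s'\le\sqrt n$ and asks how large $s$ can be.

**Corollary 3.6.** Let $s'\le\sqrt n$, and set

$$s_c=\begin{cases}n,& s'^2\sqrt m\ll n,\\ \max\{n/s',\ \min(n^{1/2}m^{1/4},\,n^{2/3})\},& s'\sqrt m\ll n\ll s'^2\sqrt m,\\ \sqrt m,& s'\sqrt m\gg n.\end{cases}$$

If $s\ll s_c$, then $\rho_n^2\asymp\sqrt m/n$. If $s\gg s_c$, then $\rho_n^2\gg\sqrt m/n$.

*Proof.* The first case follows from Theorem 3.1 and the term $ms'^2$ in (3.1). In the second case, Theorem 3.1 and (3.2) reduce the claim to comparing $\Psi$ with $n\sqrt m$. This gives the stated threshold because $\sqrt m\ll n/s'$.

In the third case, the term $ns$ in (3.1) handles $s\ll\sqrt m$, and Theorem 3.3 handles $\sqrt m\ll s\le n^{2/3}$. If $s\gg\sqrt m\vee n^{2/3}$, all four terms of $\Psi$ are $\gg n\sqrt m$, and Theorem 3.1 applies. □

## 4 Discussion

For tests that must detect general alternatives at the oracle rate, the condition $(s\vee s')^2\le n$ can be weakened to $s(s\wedge s')\le n$, up to logarithms. It cannot be weakened further without restricting the block size.

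The lower bounds carry over to any larger model, including sub-Gaussian ones. The requirement $p\ge n^4$ has not been optimized. The upper bounds use Gaussianity and knowledge of $(s,s',K)$, and the tests involve exhaustive search, so they say nothing about polynomial time procedures. We have not determined the logarithmic factors. For $s'\sqrt m\gg n$ the exact rate remains open in general, as does part of the threshold diagram for $s'>\sqrt n$.

## A Proofs of the Lower Bounds

We use Le Cam's argument. Suppose that two priors put mass $1-o(1)$ on the null and on alternatives with $\|\theta\|\ge\rho$, respectively. If the two mixtures are within $(1-\alpha)/2$ in total variation, then $\rho_n\ge\rho$.

### A.1 Hiding Weak Covariates

Let $h\le n$ with $h\to\infty$, and let $r\in\{1,2\}$. Consider

$$Y=\sum_{k\le h}\gamma_kH_k+\epsilon,\qquad U_j=\sigma_j\sum_{k\le h}\zeta_{kj}H_k+\xi_j\in\mathbb R^r\quad(j\le m).\tag{A.1}$$

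Here $H_k,\epsilon,\xi_j$ are independent standard Gaussians, and the $\gamma_k$ are fixed with $|\gamma_k|\le n^{-1/2}$. The uniform signs $\sigma_j$ and the loadings $\zeta_{kj}$ are independent parameters, drawn once for the whole sample. The law of $\zeta_{kj}$ has finite support and depends only on $k$.

Place each column $\mathbf H_k\in\mathbb R^n$ at a uniform position in its own block of $n^3$ columns. Fill the other positions with independent standard Gaussian columns. Let $P$ be the law of $\mathbf Y$, $\mathbf U$ and the blocks. Let $P'$ be the law obtained by replacing all blocks with independent standard Gaussian noise.

**Lemma A.1.** Let $\omega_k$ be $n$ times the inner product of two independent copies of $\zeta_{k1}$. Suppose that $0\le\omega_k\le1$, $\mathbb E\omega_k\le\kappa_1$ and $\mathbb E\omega_k^2\le\kappa_2$ for all $k$, and that

$$m\{\kappa_2+\kappa_1h/n+\kappa_1\min(1,h\kappa_1)\}\le10.\tag{A.2}$$

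Then $\mathrm{TV}(P,P')\to0$.

*Proof.* Replace the blocks by noise one at a time. At step $k$, reveal $V=(\mathbf Y,\mathbf U,\mathbf H_{-k})$, from which all other blocks can be simulated. Let $Q$ be the law of $V$ when $\mathbf H_k$ is set to zero in (A.1), and let $\nu=N(0,I_n)$. Let $\Lambda(V,\mathbf H_k)$ be the density of the true law of $(V,\mathbf H_k)$ relative to $Q\otimes\nu$.

Write $x_i$ for the columns of block $k$. Relative to $Q\otimes\nu^{\otimes n^3}$, the laws of $V$ and this block before and after replacement have densities

$$n^{-3}\sum_i\Lambda(V,x_i)\qquad\text{and}\qquad\int\Lambda(V,x)\,\nu(dx).$$

For an event $\mathcal G$ determined by $\mathbf H$, split $\Lambda=\Lambda1_{\mathcal G}+\Lambda1_{\mathcal G^c}$ and apply the variance bound for an average to the first part. This shows that step $k$ costs at most

$$\mathbb P(\mathcal G^c)+n^{-3/2}\big(\mathbb E_{Q\otimes\nu}\Lambda^21_{\mathcal G}\big)^{1/2}.\tag{A.3}$$

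Let $\mathbf H_k^\perp$ be the component of $\mathbf H_k$ orthogonal to the other columns of $\mathbf H$. Put $\tau=\|\mathbf H_k\|^2/n$ and $\tau_\perp=\|\mathbf H_k^\perp\|^2/n$, and take

$$\mathcal G=\{\|\mathbf H\|\le3\sqrt n,\ \tau-\tau_\perp\le4h/n\}.$$

Since $n(\tau-\tau_\perp)\sim\chi^2_{h-1}$, we have $\mathbb P(\mathcal G^c)\le e^{-n/2}+e^{-h/2}$.

Fix $\mathbf H\in\mathcal G$, so that $\tau\le9$. Put $\mu=\sum_{l\ne k}\mathbf H_l\zeta_{l1}^T$, $x=\mathbf H_k\zeta_{k1}^T$ and $x^\perp=\mathbf H_k^\perp\zeta_{k1}^T$. Averaging over the loadings and a uniform sign $\sigma$, define densities on $\mathbb R^{n\times r}$ by

$$f=\mathbb E\phi_{\sigma(\mu+x)},\qquad f^\perp=\mathbb E\phi_{\sigma(\mu+x^\perp)},\qquad g=\mathbb E\phi_{\sigma\mu}.$$

Given $\mathbf H$, the variables $\mathbf Y,\mathbf U_1,\dots,\mathbf U_m$ are independent. Hence

$$\mathbb E_{Q\otimes\nu}(\Lambda^2\mid\mathbf H)\le e^9\{1+\chi^2(f\|g)\}^m.\tag{A.4}$$

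Joint convexity of $(a,b)\mapsto a^2/b$ and (C.2) give

$$\int\frac{(f-f^\perp)^2}{g}\le\mathbb E\big(e^{\tau\omega_k}-e^{\tau_\perp\omega_k}\big)\le C\kappa_1h/n.\tag{A.5}$$

Next let $g_\pm=\mathbb E\phi_{\pm\mu}$ and $\pi=(g_+-g_-)/(g_++g_-)$. Since $\langle x^\perp,\mu\rangle=0$,

$$\frac{f^\perp}{g}(z)=\mathbb E_x\,e^{-\|x^\perp\|^2/2}\big\{\cosh\langle x^\perp,z\rangle+\pi(z)\sinh\langle x^\perp,z\rangle\big\}.$$

The function $\pi$ depends only on the projection of $z$ on the column span of $\mathbf H_{-k}$. Under $g$, the orthogonal component is standard Gaussian and independent of this projection. The cross term vanishes by parity, so

$$\chi^2(f^\perp\|g)=\mathbb E\cosh(\tau_\perp\omega_k)-1+\mathbb E_g\pi^2\cdot\mathbb E\sinh(\tau_\perp\omega_k)\le C\kappa_2+C\kappa_1\mathbb E_g\pi^2.\tag{A.6}$$

By the Hellinger triangle inequality and symmetry,

$$\mathbb E_g\pi^2\le\int(\sqrt{g_+}-\sqrt{g_-})^2\le4\chi^2(g_+\|\phi).$$

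To generate $g_+$, start from the matrix with independent rows $3\sqrt n\,\zeta_{l1}+N(0,I_r)$, $l\ne k$. Multiply it by the contraction $\mathbf H_{-k}/(3\sqrt n)$, and add independent Gaussian noise to restore identity noise covariance. The same operation sends pure noise to $\phi$. Data processing therefore gives

$$\chi^2(g_+\|\phi)\le\prod_{l\ne k}\mathbb Ee^{9\omega_l}-1\le e^{Ch\kappa_1}-1 .$$

Since $|\pi|\le1$, we get $\mathbb E_g\pi^2\le C\min(1,h\kappa_1)$.

By (A.2), (A.5) and (A.6), $\chi^2(f\|g)\le C/m$, so (A.4) is bounded. Summing (A.3) over $k$ gives $\mathrm{TV}(P,P')\le2he^{-h/2}+Chn^{-3/2}\to0$. □

### A.2 Proof of Theorem 3.1

*The oracle term.* Let $\gamma=0$, $\Sigma=I$ and $\rho^2=c\sqrt m/n$. Compare $\theta=0$, $\mathrm{Var}(\epsilon)=1$ with $\theta=\rho\sigma/\sqrt m$, $\mathrm{Var}(\epsilon)=1-\rho^2$, where $\sigma$ is a uniform sign vector. By (C.3), with primes denoting independent copies,

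$$1+\chi^2=\mathbb E(1-\theta^T\theta')^{-n}\le\mathbb E\exp\big(2c|\sigma^T\sigma'|/\sqrt m\big).$$

This tends to one as $c\to0$, uniformly in $m$.

*The nuisance term.* If $s'>s$, replacing $s'$ by $s$ shrinks the parameter space and changes $\Psi$ by at most a factor of two. If $s'<64\log n$, then $\Psi/n^2\le64\sqrt m/n$. So we may assume $64\log n\le s'\le s$.

Put $q=s'/(2s)$ and $a^2=\Psi/(3ms'^2)\le1/3$, and let the $\eta_{kj}$ be independent Bernoulli$(q)$ variables. In (A.1), take

$$h=s,\qquad r=1,\qquad U=Z,\qquad \gamma_k=n^{-1/2},\qquad\zeta_{kj}=a\eta_{kj}/\sqrt n .$$

Then $\kappa_1=a^2q^2=\Psi/(12ms^2)$ and $\kappa_2=a^4q^2$, so

$$m\kappa_2\le\frac{\Psi^2}{ms^2s'^2}\le1,\qquad \frac{m\kappa_1s}n\le\frac{\Psi}{ns}\le1 .$$

If $m\le s$, then $\Psi\le2s^2$ and $m\kappa_1\le1$. If $m>s$, then $\Psi\le2s^{3/2}\sqrt m$ and $ms\kappa_1^2\le1$. Thus (A.2) holds. Let $X$ consist of the blocks, padded with noise to dimension $p$.

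By Chernoff's bound, with probability $1-o(1)$ every column sum of $\eta$ lies in $[s'/4,s']$ and every row sum is at most $2mq+2\log n$. On this event the matrix $W_{kj}=\sigma_j\zeta_{kj}$ satisfies

$$\|W\|^2\le\frac{a^2}ns'(2mq+2\log n)\le1,\qquad \|W^T\gamma\|^2\ge m\Big(\frac{as'}{4n}\Big)^2=\frac{\Psi}{48n^2}.$$

The corresponding components of $P$ are admissible nulls, with the spectrum of $\Sigma$ in $[1/4,4]$.

In the corresponding components of $P'$, $X$ is independent of $(Y,Z)$. Their nuisance vector and decorrelation matrix are therefore zero. Their design eigenvalues and noise variance lie in $[1,2]$, and their coefficient vector is

$$\theta=(I+W^TW)^{-1}W^T\gamma,\qquad\|\theta\|^2\ge\Psi/(192n^2).$$

Lemma A.1 completes the proof. □

### A.3 Proof of Theorem 3.3

The hypotheses imply $n\ll m\ll n^{4/3}$. Put $h=\lceil n^2/m\rceil$ and $q=s'/(2h)$. Then

$$\sqrt m\ll h\ll n,\qquad q\ll1,\qquad q^2h\gg1,\qquad q\sqrt m\gg1.\tag{A.7}$$

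Let $A=n^\delta$ and $\rho^2=A\sqrt m/n$, where $\delta>0$ is small in terms of the exponents of $s,s',m$. We construct an alternative with $\|\theta\|\asymp\rho$ that imitates a null with $W=18I$.

Let $H,H',H''$ be independent $N(0,I_h)$ vectors. Let $\Phi,\Phi',\Phi''$ be their inner products with $e=h^{-1/2}(1,\dots,1)^T$. With uniform signs $\sigma_j$ and Bernoulli$(q)$ variables $\eta_{kj}$, put $u=\sigma/\sqrt m$ and $R_{kj}=\sigma_j\eta_{kj}/(q\sqrt{hm})$. Define an auxiliary model by

$$\begin{aligned}X^0&=\tfrac14u(\Phi'-\Phi)+\xi^0,&D&=\tfrac14(R^TH+u\Phi'')+\xi,\\ Z&=18X^0+D,&Y&=\rho(18\Phi'+\Phi''-\Phi)+\epsilon,\end{aligned}$$

where $\xi^0,\xi,\epsilon$ are independent standard Gaussians. The nuisance covariates are $X^0$, the $h$ blocks that hide $H$, and padding noise.

Write $\bar\eta_j=\sum_k\eta_{kj}/(qh)$. By (A.7) and Chernoff's bound, with probability $1-o(1)$, for all $k$ and all $j\ne j'$,

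$$|\bar\eta_j-1|\le C\sqrt{\ell/(qh)},\qquad\sum_k\eta_{kj}\eta_{kj'}\le2q^2h,\qquad\sum_j\eta_{kj}\le2qm.\tag{A.8}$$

On this event $\|R\|\le2$.

*Step 1: the auxiliary model is close to an alternative.* Put $G'=u\Phi'/4+\xi^0$ and $G''=u\Phi''/4+\xi$. Given the parameters, $H,G',G''$ are independent, with covariances between $I$ and $17I/16$. The triangular map from them to $(H,X^0,Z)$ and its inverse have norms at most $25$, so the design spectrum is admissible. Also $Z=18X^0+R^TH/4+G''$, so each column of $W$ has at most $1+qh\bar\eta_j\le s'$ nonzero entries.

We have $\mathbb E(\Phi'\mid G')=4u^TG'/17$, and likewise for $\Phi''$. It follows that

$$\mathbb E(Y\mid H,X^0,Z)=\frac{4\rho}{17}u^TZ-\frac{\rho}{17}(Ru-e)^TH .$$

The conditional variance is $1+o(1)$. Deleting the last term gives an admissible alternative with $\theta=4\rho u/17$ and $\gamma=0$. Since $\mathbb E\|Ru-e\|^2\le1/(qm)$, the expected Kullback–Leibler cost for the whole sample is at most $n\rho^2/(qm)=A/(q\sqrt m)\to0$.

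*Step 2: the blocks can be replaced by noise.* Apply Lemma A.1 with $U_j=(X^0_j,D_j)$ and the $3h$ variables $H,H',H''$. In the three groups, $4\sqrt{hm}\,\zeta_{kj}$ equals $(-1,\eta_{kj}/q)$, $(1,0)$ and $(0,1)$. Thus $0\le\omega_k\le n/(q^2hm)\le1$, and we may take $\kappa_1=n/(hm)$ and $\kappa_2=n^2/(qhm)^2$.

The left side of (A.2) is then at most $7$. The coefficients of $Y$ are at most $18\rho/\sqrt h\le n^{-1/2}$. Discarding the blocks of $H'$ and $H''$ cannot increase total variation. It remains to compare $(\mathbf Y,\mathbf U)$ with a null.

*Step 3: all rows but one can be replaced by noise.* Fix $\eta$ satisfying (A.8). Put $v_j=\bar\eta_j/(16qm)$ and

$$\Sigma_0=\mathrm{diag}(1,\dots,1,1+v_1,\dots,1+v_m).$$

Direct calculation gives $\mathrm{Cov}(X_j^0,Y)=19\rho u_j/4$ and $\mathrm{Cov}(D_j,Y)=\rho u_j(1-\bar\eta_j)/4$. By (A.8), the entries of $\mathrm{Cov}(U)-\Sigma_0$ are at most $3/(16m)$ in absolute value. Conditioning on $Y$ changes them by $O(\rho^2/m)$. Hence, with $S=\mathrm{diag}(\sigma,\sigma)$,

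$$\mathrm{Cov}(U\mid Y)=\Sigma_0^{1/2}(I+SBS)\Sigma_0^{1/2},\tag{A.9}$$

where $B$ depends only on $\eta$, $\|B\|_{\max}\le1/(4m)$ and $\|B\|\le1/2$.

Condition on $\mathbf Y$, and rotate the sample so that $\mathbf Y$ lies on the positive first axis. Given $\sigma$, the rows of $\mathbf U$ remain independent, and rows $2,\dots,n$ are centered with covariance (A.9). Condition also on the first rotated row of $(\mathbf H,\mathbf H',\mathbf H'')$. None of this conditioning changes the law of $\sigma$.

The first row of $\mathbf U$ now consists of independent pairs $U_{1j}=\sigma_jw_j+N(0,I_2)$, with fixed vectors $w_j=(t,t_j)$. Put $t_0=19\rho\|\mathbf Y\|/(4\sqrt m\,\mathrm{Var}\,Y)$. Before the last conditioning, $t$ is Gaussian with mean $t_0$ and variance at most $1/m$. Each $t_j$ is Gaussian with squared mean at most $C\rho^2\|\mathbf Y\|^2\ell/(qhm)$ and variance at most $C/(qm)$. By (A.7), with probability $1-o(1)$,

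$$t_0^2\le CA/\sqrt m,\qquad (t-t_0)^2\le\ell/m,\qquad\max_j(t_j^2+v_j)\le A^{-2}/\sqrt m.\tag{A.10}$$

Compare the law of $\mathbf U$ with the law that has the same first row and independent $N(0,\Sigma_0)$ rows below it. By (C.3),

$$1+\chi^2=\mathbb E\det(I-M)^{-(n-1)/2},\qquad M=SBSS'BS',$$

where $\sigma,\sigma'$ are independent draws from the posterior given the first row. The products $\tau_j=\sigma_j\sigma_j'$ are independent, and

$$0\le\mathbb E\tau_j=\mathbb E\tanh^2\langle w_j,U_{1j}\rangle\le2\|w_j\|^2\le CA/\sqrt m.$$

Since $\|M\|\le1/4$, we have $-\log\det(I-M)\le\mathrm{tr}M+\|M\|_F^2$. Writing $T=SS'$, the right side equals

$$\sum_{i,i'}\big\{B_{ii'}^2+((B^2)_{ii'})^2\big\}T_{ii}T_{i'i'} .$$

After multiplication by $(n-1)/2$, this is a quadratic form in $\tau$ with coefficients in $[0,n/m^2]$. Every monomial in $\tau$ has nonnegative expectation. Expanding the exponential therefore shows that raising the coefficients can only increase its mean. By Hoeffding's lemma,

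$$1+\chi^2\le\mathbb E\exp\Big\{\frac n{m^2}\Big(\sum_j\tau_j\Big)^2\Big\}\le e^{CA^2n/m}(1-4n/m)^{-1/2}\to1 .$$

*Step 4: a null matches the first row.* Let $\pi_0=s/(2m)$. Let the $g_j$ be independent, equal to zero with probability $1-\pi_0$, and otherwise equal to $\pm19\rho/(4\sqrt{\pi_0m}\,\mathrm{Var}\,Y)$ with a uniform sign. Keep the marginal law of $Y$, and set

$$X^0=gY+\xi^0,\qquad Z=18X^0+D,$$

where $D\sim N(0,\mathrm{diag}(1+v_j))$ is independent of $(Y,X^0)$. All other covariates are noise. Here $\theta=0$, $\gamma$ is proportional to $g$, and $W$ has one nonzero entry per column. With probability $1-o(1)$, $g$ is $s$-sparse and $\|g\|=o(1)$, so this null is admissible.

After rotation, rows $2,\dots,n$ are independent $N(0,\Sigma_0)$ vectors. The first row has independent pairs with densities $f_{0j}=\mathbb E\phi_{z_j}$, where $z_j=(g_j\|\mathbf Y\|,N(0,v_j))$. In Step 3 the densities are $f_{1j}=(\phi_{w_j}+\phi_{-w_j})/2\ge\phi/2$. Expanding (C.2) in a power series gives

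$$\chi^2(f_{0j}\|f_{1j})\le2\int\frac{(f_{0j}-f_{1j})^2}{\phi}=2\sum_{k=2,4,\dots}\frac{\|\mathbb Ez_j^{\otimes k}-w_j^{\otimes k}\|_F^2}{k!}.$$

By (A.10), the numerator for $k=2$ is

$$(t^2-t_0^2)^2+2t^2t_j^2+(t_j^2-v_j)^2\le C\ell Am^{-3/2}+C/(Am).$$

The terms with $k\ge4$ sum to at most

$$C\,\mathbb E\{\langle z_j,z_j'\rangle^4\cosh\langle z_j,z_j'\rangle\}+C\|w_j\|^8\le C(t_0^8/\pi_0^2+v_j^4+\|w_j\|^8)\le CA^4/s^2 .$$

Here we used $t_0^2/\pi_0\le CA\sqrt m/s\le1$. Since $\sqrt m\ll s$, the sum over $j$ tends to zero for small $\delta$.

Steps 1–4 and convexity of total variation show that the null and alternative mixtures are $o(1)$ apart. Hence $\rho_n\ge4\rho/17$. □

## B Proofs of the Upper Bounds

Each step below uses a fresh subsample of size $N=\lfloor n/10\rfloor$ and conditions on the earlier ones. Constants are chosen so that each random bound holds with probability at least $1-\alpha/100$. If a required object does not exist, the test accepts. A variable is called observable if it is a known linear function of $(Y,Z,X)$. Write $\xi=Z-W^TX$. Its covariance $\Sigma_\xi$ has spectrum in $[1/K,K]$.

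### B.1 Auxiliary Lemmas

**Lemma B.1.** Let $(A,B)\in\mathbb R^m\times\mathbb R$ be observable, with $\|\mathrm{Cov}(A)\|\le C$, $\mathrm{Var}(B)\le v$ and $b=\mathrm{Cov}(A,B)$. Let $T=T(A,B)$ be the inner product of the averages of $AB$ over the two halves of a subsample. For $1\le t\le cn$, with probability at least $1-Ce^{-t}$,

$$\big|T-\|b\|^2\big|\le\tfrac12\|b\|^2+Cv(\sqrt{mt}+t)/n.$$

For an index set $J$ with $|J|\le N/4$, there is a statistic $T(A,B\mid J)$ with the same property for $b=\mathrm{Cov}(A,B\mid X_J)$.

*Proof.* Let $N_1$ be the size of a half. Regressing $A$ on $B$ shows that the two averages have the form $\tau_ib+\{\tau_i\mathrm{Var}(B)/N_1\}^{1/2}g_i$. The variables $\tau_i\sim\chi^2_{N_1}/N_1$ and $g_i$ are independent, and $g_i$ is centered Gaussian with covariance at most $CI$. With the stated probability,

$$|\tau_i-1|\le0.1,\qquad|b^Tg_i|\le C\|b\|\sqrt t,\qquad|g_1^Tg_2|\le C\sqrt{(m+t)t}.$$

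Expanding the inner product proves the first claim. For the second, project each half on the orthogonal complement of the columns of $\mathbf X_J$. This yields $N_1-|J|$ independent copies of the residuals of $(A,B)$ given $X_J$. □

**Lemma B.2.** Let $V$ be $X$ or $(Z,X)$, with covariance $\Sigma_V$. Let $B$ be the identity, or $\mathrm{Cov}(V,r)$ for an observable scalar $r$ of variance at most $C$. If $k\ell^2\le cn$, one subsample yields $\Theta$ such that, with probability $1-o(1)$,

$$\|\Theta\|\le C,\qquad\|B-\Sigma_V\Theta\|_{(k)}\le C\ell^2\sqrt{k/n}.$$

*Proof.* Let $C_1\ge\|B\|$ be a known constant and $\varrho=1-K^{-2}$. Split the subsample into $t_*=\lceil K^2\log n\rceil$ batches. Start from $\Theta_0=0$, and write $E_t=B-\Sigma_V\Theta_t$. Estimate $E_t$ by $\widehat E_t$, using empirical moments on a fresh batch. Let $U_t$ minimize $\|\widehat E_t-U\|_{(k)}$ subject to $\|U\|\le C_1\varrho^t$, and set $\Theta_{t+1}=\Theta_t+U_t/K$.

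Then $\|\Theta_t\|\le C_1K$. By (C.1), $\|\widehat E_t-E_t\|_{(k)}\le\lambda:=C\sqrt{k\ell t_*/n}$ for all $t$, with probability $1-o(1)$.

We claim that $E_t$ is within $2t\lambda$, in $\|\cdot\|_{(k)}$, of a matrix with operator norm at most $C_1\varrho^t$. This holds at $t=0$. If it holds at $t$, then $\|E_t-U_t\|_{(k)}\le(2t+2)\lambda$. Moreover,

$$E_{t+1}=(E_t-U_t)+(I-\Sigma_V/K)U_t,\qquad\|I-\Sigma_V/K\|\le\varrho .$$

So the claim holds at $t+1$. Finally, $\|E_{t_*}\|_{(k)}\le2t_*\lambda+C_1/n$. □

### B.2 A Preliminary Test

Let $\widehat\gamma$ minimize $\|\mathbf Y-\mathbf Xv\|$ over $s$-sparse $v$. Put $\Delta=\gamma-\widehat\gamma$ and

$$r=Y-\widehat\gamma^TX=\theta^TZ+\Delta^TX+\epsilon .$$

The inequality $\|\mathbf X\Delta\|^2\le2|(\mathbf Z\theta+\boldsymbol\epsilon)^T\mathbf X\Delta|$ and (C.1) give $\|\Delta\|\le C(\|\theta\|+\sqrt{L/n})$.

Let $b_Z=\mathbb EZr$ and $b_X=\mathbb EXr$. Under the null, both have squared norm at most $CL/n$. In general $\|(\theta,\Delta)\|^2/K\le\theta^Tb_Z+\Delta^Tb_X$, and so

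$$\|\theta\|\le K\big(\|b_Z\|+\|b_X\|_{(2s)}\big).$$

On a new subsample, compute $T(Z,r)+\|\widehat b_X\|_{(2s)}^2$. By Lemma B.1 and (C.1), it is at most $C(L+\sqrt m)/n$ under the null. In general it is at least

$$\|\theta\|^2/(4K^2)-C(1+\|\theta\|^2)(L+\sqrt m)/n.$$

For small $c_0$, thresholding it detects every $\|\theta\|^2\ge C(L+\sqrt m)/n$. This proves the term $\ell ns$ of (3.1), and all of Theorem 3.2 if $L\le\sqrt m$.

From now on, assume $\sqrt m\le L$, and reject whenever the preliminary test rejects. We then need only consider parameters for which

$$\|\theta\|^2+\|\Delta\|^2\le CL/n.\tag{B.1}$$

### B.3 Proof of Theorem 3.2

In each case we construct an observable pair of bounded covariance. Its cross-covariance $b$, possibly conditional on some $X_J$, will satisfy

$$\|b-\Gamma\theta\|\le\|\theta\|/(2K)+\beta,\qquad\Gamma\in\{I,\Sigma_\xi\},\tag{B.2}$$

for a known $\beta$. By Lemma B.1, rejecting when $T>\frac32\beta^2+C\sqrt m/n$ then gives $\rho_n^2\le C(\beta^2+\sqrt m/n)$.

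When proving a term of (3.1), we may assume that it is at most $\ell ns$. This gives $(s+m)\ell^4\le n$ in Case 1, $s'\ell^2=o(n)$ in Case 2, and $\ell^4s'\sqrt m\le n$ in Case 3. These conditions justify the uses of Lemma B.2 below.

*Case 1: the term $s^2+sm$.* Apply Lemma B.2 with $V=(Z,X)$, $B=I$ and $k=m+2s$. Pair the first $m$ coordinates of $\Theta^TV$ with $r$. The vector $(\theta,\Delta)$ is $k$-sparse, so (B.1) gives

$$\|b-\theta\|^2\le C\ell^4kL/n^2\le C\ell^5(s^2+sm)/n^2.$$

*An initial decorrelation for Cases 2–4.* Choose $\widehat W$ with $s'$-sparse columns, $\|\widehat W\|\le K^2$ and $\|\mathbf X^T(\mathbf Z-\mathbf X\widehat W)\|_{\max}\le C\sqrt{n\ell}$. By (C.1), $W$ is feasible. The columns $R_j$ of $R=W-\widehat W$ are $2s'$-sparse, and (C.1) gives

$$\|R_j\|^2/(2K)\le\|\mathbf XR_j\|^2/N\le C\sqrt{s'\ell/n}\,\|R_j\|.$$

Hence

$$\|R\|\le C,\qquad\|R\|_F^2\le Cms'\ell/n.\tag{B.3}$$

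Put $\widetilde Z=Z-\widehat W^TX=\xi+R^TX$.

*Case 2: the term $ms'^2$.* Apply Lemma B.2 with $V=X$, $B=b_X$ and $k=2s'$. For the pair $(\widetilde Z,r-\Theta^TX)$,

$$b-\Sigma_\xi\theta=R^T(b_X-\Sigma_{XX}\Theta).$$

Its squared norm is at most $C\|R\|_F^2\ell^4s'/n\le C\ell^5ms'^2/n^2$.

*Case 3: the term $\sqrt m\,ss'$.* We locate the heavy rows of $R$ and adjust for the corresponding covariates exactly. Apply Lemma B.2 with $V=X$, $B=I$ and $k=2s'$, and put $R'=\Theta^T\Sigma_{XX}R$. Row $i$ of $R'$ is the covariance of $\widetilde Z$ with $(\Theta^TX)_i$.

By Lemma B.1 with $t=3\ell$, the statistics $T_i=T(\widetilde Z,(\Theta^TX)_i)$ satisfy, for all $i\le p$,

$$\big|T_i-\|R'_{i\cdot}\|^2\big|\le\tfrac12\|R'_{i\cdot}\|^2+\mu,\qquad\mu=C\ell\sqrt m/n.$$

Let $J=\{i:T_i>2\mu\}$. Rows of $R'$ outside $J$ have squared norm at most $6\mu$, and rows in $J$ have squared norm at least $2\mu/3$. Since $\|R'\|_F\le C\|R\|_F$, (B.3) gives $|J|\le Cs'\sqrt m\le N/4$.

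Let $R^\circ$ be $R$ with the rows in $J$ set to zero. Write $R^\circ=R^{(1)}+R^{(2)}$, where $R^{(1)}$ is $R'$ restricted to the support of $R^\circ$. Applying Cauchy–Schwarz in each column,

$$\|R^{(1)T}v\|^2\le2s'\sum_iv_i^2\|R^{(1)}_{i\cdot}\|^2\le12s'\mu\|v\|^2.$$

Column $j$ of $R^{(2)}$ is $(I-\Theta^T\Sigma_{XX})R_j$ restricted to a subset of the support of $R_j$. Therefore

$$\|R^{(2)}\|_F^2\le C\ell^4(s'/n)\|R\|_F^2\le C\ell^5(s'\sqrt m/n)^2\le C\ell s'\sqrt m/n.$$

Put $G=\mathrm{Cov}(X,\widetilde Z\mid X_J)=\mathrm{Cov}(X\mid X_J)R^\circ$. We have shown that

$$\|G\|^2\le\varepsilon,\qquad\|G\|_F^2\le\varepsilon\sqrt m,\qquad\text{where }\varepsilon=C\ell s'\sqrt m/n=o(1).\tag{B.4}$$

For the pair $(\widetilde Z,r)$ given $X_J$, we have $b=\Sigma_\xi\theta+G^T(W\theta+\Delta)$. By (B.1), (B.2) holds with $\beta^2=C\ell^2\sqrt m\,ss'/n^2$. This completes the proof of (3.1).

*Case 4: the term $s^2+s^{3/2}\sqrt m$.* Assume $\ell^4s'\sqrt m\le n$, and keep $J$ and $G$. We learn the quadratic form $v\mapsto\|G^Tv\|^2$ on sparse vectors, and then refit $\gamma$ to be accurate in that form.

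Let $\mathcal N$ be a $1/n$-net of the $4s$-sparse unit vectors, with $\log|\mathcal N|\le CL$. By Lemma B.1, the statistics $T_v=T(\widetilde Z,v^TX\mid J)$ satisfy, for all $v\in\mathcal N$,

$$\big|T_v-\|G^Tv\|^2\big|\le\tfrac12\|G^Tv\|^2+\delta,\qquad\delta=C(\sqrt{mL}+L)/n.$$

Choose a positive semidefinite $\Pi$ with $\|\Pi\|\le\varepsilon$, $\mathrm{tr}\,\Pi\le\varepsilon\sqrt m$ and $v^T\Pi v\ge\frac23(T_v-\delta)$ on $\mathcal N$. By (B.4), $GG^T$ is feasible. On the net, $\|G^Tv\|^2\le3v^T\Pi v+4\delta$. Both quadratic forms have norm at most one, so

$$\|G^Tv\|^2\le3v^T\Pi v+C\delta\|v\|^2\quad\text{for all $4s$-sparse }v.\tag{B.5}$$

On a new subsample, using only its design $\mathbf X$, choose $M\in\mathbb R^{N\times p}$ such that

$$\|M\|^2\le C\varepsilon,\qquad\|M\|_F^2\le C\varepsilon\sqrt m,\qquad\|(N^{-1/2}M^T\mathbf X-\Pi^{1/2})v\|^2\le C\varepsilon\frac Ln\|v\|^2$$

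for all $2s$-sparse $v$. The matrix $N^{-1/2}\mathbf X\Sigma_{XX}^{-1}\Pi^{1/2}$ is feasible. Indeed, the second constraint follows from Markov's inequality. The other two follow from Lemma C.1 with $t=CL$, applied to $(X_I,\varepsilon^{-1/2}\Pi^{1/2}\Sigma_{XX}^{-1}X)$ for all $|I|\le2s$. These vectors have bounded covariance, with trace at most $C(s+\sqrt m)\le CL$.

Write $r=X^T(\Delta+W\theta)+e$, where $e=\theta^T\xi+\epsilon$ is independent of $X$. Put $y=N^{-1/2}M^T\mathbf r$. The three constraints control the contributions of $W\theta$, $e$ and $\Delta$, respectively. With Markov's inequality for the first two, they give

$$\|y-\Pi^{1/2}\Delta\|^2\le C\varepsilon\big(\|\theta\|^2+\sqrt m/n+L^2/n^2\big).$$

Let $\widehat\Delta$ minimize $\|y-\Pi^{1/2}v\|$ over $2s$-sparse $v$ with $\|v\|^2\le CL/n$. By (B.1), $\Delta$ is feasible, so $\|\Pi^{1/2}(\Delta-\widehat\Delta)\|\le2\|y-\Pi^{1/2}\Delta\|$. Now (B.5) yields

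$$\|G^T(\Delta-\widehat\Delta)\|^2\le C\big(\varepsilon\|\theta\|^2+\sqrt m/n+\delta L/n\big).$$

For the pair $(\widetilde Z,r-\widehat\Delta^TX)$ given $X_J$,

$$b=\Sigma_\xi\theta+G^TW\theta+G^T(\Delta-\widehat\Delta).$$

Since $\varepsilon=o(1)$, (B.2) holds with $\beta^2=C\{\sqrt m/n+\ell^2(s^2+s^{3/2}\sqrt m)/n^2\}$. Together with (3.1), this proves (3.2). □

## C Supplementary Lemmas

**Lemma C.1** (Koltchinskii and Lounici, 2017). Let $\widehat\Gamma$ be the sample covariance of $N$ independent $N(0,\Gamma)$ vectors. For $t\ge1$, put $x=(\mathrm{tr}\,\Gamma/\|\Gamma\|+t)/N$. With probability at least $1-e^{-t}$,

$$\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|(\sqrt x+x).$$

We use the following consequence. Let $A,B$ be centered and jointly Gaussian, with dimensions at most $m+p$, and let $k\ell\le N$. A union bound over coordinate subsets shows that, with probability at least $1-n^{-2}$,

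$$\big\|\widehat{\mathrm{Cov}}(A,B)-\mathrm{Cov}(A,B)\big\|_{(k)}\le C\big\{\|\mathrm{Cov}(A)\|\,\|\mathrm{Cov}(B)\|\,k\ell/N\big\}^{1/2}.\tag{C.1}$$

**Lemma C.2** (Gaussian integrals). For all $a,b,z$,

$$\int\phi_a\phi_b/\phi_z=e^{\langle a-z,\,b-z\rangle}.\tag{C.2}$$

If $f_i$ is the density of $N(0,I+B_i)$ and $\|B_i\|<1$ for $i=1,2$, then

$$\int f_1f_2/\phi=\det(I-B_1B_2)^{-1/2}.\tag{C.3}$$

Both identities follow by completing the square.
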